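# The Poisson–Dirichlet process as the intersection of two conjugate classes of random probability measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article compares two extensions of the Dirichlet process that retain a conjugate structure: normalized tilted completely random measures, and species sampling models derived from neutral to the right processes. Both are known to contain the Poisson–Dirichlet (Pitman–Yor) processes with $\theta\ge0$. We prove that, for exponential and polynomial tilting, they have no other member in common. No density, moment or regular variation condition is imposed on either Lévy measure. In particular, the Dirichlet process is the only normalized completely random measure, without drift or fixed atoms and with infinitely many jumps, whose weights can be generated in some order by independent and identically distributed stick-breaking. A second theorem gives the same intersection for an arbitrary tilting function, when the intensity has a power law at the origin and the neutral to the right process is not killed.

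## 1. Introduction

The Dirichlet process has several constructions, and each has grown into a class of priors. Ferguson [4] obtains it by normalizing a gamma process. Kingman [16] and Regazzini *et al.* [26] replace the gamma process by other completely random measures (CRMs). Doksum [2] obtains it as a neutral to the right (NTR) process. Sethuraman [28] obtains it by breaking a stick in independent and identically distributed (i.i.d.) proportions. The NTR species sampling models of James [13, 14] include i.i.d. stick-breaking as their compound Poisson case. Their partitions are the regenerative partitions of Gnedin and Pitman [8, 9].

Conjugacy is a principal reason for studying these classes. Doksum [2] shows that NTR processes are closed under Bayesian updating. Homogeneous normalized CRMs are not, apart from the Dirichlet process (James *et al.* [15]). Lau [18], following James [12], shows that exponential and polynomial tilting restores closure, and places the tilted class beside the NTR processes as a second structurally conjugate class.

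This raises the question of how far the two classes overlap. The Poisson–Dirichlet process arises by polynomially tilting a stable CRM (Pitman and Yor [25]), and it is also an NTR species sampling model [8, 13]. We show that there are no further coincidences. Consequently the normalized inverse Gaussian process and the generalized Dirichlet process have no NTR representation. In the other direction, the models built from the beta process, or from i.i.d. sticks other than Sethuraman's, are not normalized CRMs, even after polynomial tilting.

The closest earlier characterizations prescribe the order of the atoms. McCloskey [20] and Pitman [23] characterize the one- and two-parameter families by i.i.d. and by independent stick-breaking in size-biased order. Gil-Leyva *et al.* [6] extend this to Markov sticks in the same order. Kingman [17], Gnedin and Pitman [9], Theorem 2, and Gnedin *et al.* [7] prescribe a rule for deleting a cell of the partition. Here neither the order nor the rule is given. Our result is analogous to that of Lijoi *et al.* [19], who identify the normalized CRMs of Gibbs type. There, however, the partition probabilities are products. In the present problem they are integrals over a latent variable on one side and sums over all orderings of the cells on the other. To our knowledge this intersection has not been determined before.

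We avoid the partition probabilities and study random means as functions of the base measure. For a tilted CRM, the generalized Stieltjes transform of a mean is a Laplace transform in the base measure, carried by a two-dimensional surface. The NTR property becomes a first-order equation on this surface, and its vector field must be tangent to the surface. This leaves only a few explicit candidates.

Section 2 defines the two classes. Section 3 states the results, first for polynomial and exponential tilting and then for general tilting. Section 4 applies them to familiar processes, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Construction of the two classes

Let $\widetilde\mu$ be a CRM on a Polish space, without drift or fixed atoms, with intensity $\rho_x(\mathrm ds)\eta(\mathrm dx)$. Its jumps $J=(J_i)$ form a Poisson process on $(0,\infty)$ with intensity $\rho=\int\rho_x\,\eta(\mathrm dx)$. We make the usual assumptions
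$$\rho(0,\infty)=\infty,\qquad \int\min(1,s)\,\rho(\mathrm ds)<\infty,$$
so that $T=\sum_iJ_i$ is positive and finite. Write $E_0$ for expectation under this Poisson law, and put
$$\psi(w)=\int(1-e^{-ws})\,\rho(\mathrm ds),\qquad \bar\rho(s)=\rho(s,\infty).$$

**Definition 2.1.** Let $h$ be a positive Borel function with $E_0h(T)<\infty$. The *normalized tilted CRM* is $\widetilde\mu/T$ under the law with density $h(T)/E_0h(T)$. The law of its ranked weights $(J_i/T)$ is denoted by $\mathrm{PK}(\rho,h)$.

These are Poisson–Kingman laws (Pitman [24]). The class analysed in detail by Lau [18] has $h(t)=e^{-\gamma t}t^{-q}$ with $\gamma,q\ge0$. The exponential factor only replaces $\rho$ by $e^{-\gamma s}\rho(\mathrm ds)$, so we absorb it into $\rho$ and write $\mathrm{PK}(\rho,t^{-q})$. The case $q=0$ gives the normalized CRMs. We call $\rho$ *gamma* if $\rho(\mathrm ds)=\theta s^{-1}e^{-\beta s}\mathrm ds$ with $\theta,\beta>0$. We call it *stable* if $\rho(\mathrm ds)=cs^{-1-\alpha}\mathrm ds$ with $c>0$ and $0<\alpha<1$.

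**Definition 2.2.** Let $\Lambda$ be a nonzero measure on $(0,1]$ with $\int y\,\Lambda(\mathrm dy)<\infty$. Let $(\tau_i,y_i)$ be a Poisson process on $(0,\infty)\times(0,1]$ with intensity $\mathrm d\tau\,\Lambda(\mathrm dy)$, and set
$$p_i=y_i\prod_{\tau_j<\tau_i}(1-y_j).$$
The *NTR species sampling model* places the weights $p_i$, which sum to one, at i.i.d. locations. The law of its ranked weights is denoted by $\mathrm{NTR}(\Lambda)$.

The $p_i$ are the jumps of the NTR distribution function $1-e^{-S_\tau}$, where $S_\tau=-\sum_{\tau_i\le\tau}\log(1-y_i)$. This subordinator is killed at rate $\Lambda\{1\}$. When $\Lambda$ is a probability measure, the construction is stick-breaking with i.i.d. proportions of law $\Lambda$. We write $\bar\Lambda(y)=\Lambda(y,1]$. We write $p^\tau$ for the weights constructed in the same way from the points after time $\tau$. They have the law of $p$ and are independent of the points up to time $\tau$.

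Two random probability measures with the same law have ranked weights with the same law. The converse holds when both place their weights at i.i.d. locations from the same distribution. It therefore suffices to compare ranked weights.

We use three known facts. Let $\mathrm{PD}(\alpha,\theta)$ denote the Poisson–Dirichlet law.

1. If $\rho$ is gamma, then $\mathrm{PK}(\rho,h)=\mathrm{PD}(0,\theta)$ for every $h$. If $\rho$ is stable, then $\mathrm{PK}(\rho,t^{-q})=\mathrm{PD}(\alpha,q)$. See [24, 25].
2. For $0\le\alpha<1$, $\theta\ge0$ and $\alpha+\theta>0$, one has $\mathrm{PD}(\alpha,\theta)=\mathrm{NTR}(\Lambda_{\alpha,\theta})$, where
$$\bar\Lambda_{\alpha,\theta}(y)=y^{-\alpha}(1-y)^\theta,\qquad 0<y<1 .$$
The law $\mathrm{NTR}(\Lambda)$ determines $\Lambda$ up to a constant factor. See [8], Section 8, and [9], Corollary 11 and Section 5.
3. An exchangeable partition is called *regenerative* if, for every sample size $n$, some possibly random rule deletes one cell so that, given its size $r$, the remaining cell sizes are distributed as for a sample of size $n-r$. A partition whose frequencies sum to one is regenerative if and only if they have law $\mathrm{NTR}(\Lambda)$ for some $\Lambda$. See [9].

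## 3. The intersection of the two classes

### 3.1. Polynomial and exponential tilting

**Theorem 3.1.** *Let $q\ge0$ and $E_0T^{-q}<\infty$. Then*
$$\mathrm{PK}(\rho,t^{-q})=\mathrm{NTR}(\Lambda)\tag{3.1}$$
*if and only if one of the following holds.*

1. *$\rho$ is gamma and $\Lambda$ is proportional to $\Lambda_{0,\theta}$. The common law is $\mathrm{PD}(0,\theta)$.*
2. *$\rho$ is stable and $\Lambda$ is proportional to $\Lambda_{\alpha,q}$. The common law is $\mathrm{PD}(\alpha,q)$.*

**Proof.** See Appendix A.3. ∎

Since $\Lambda_{\alpha,\theta}$ is finite only for $\alpha=0$, the theorem and fact 3 give the following.

**Corollary 3.1.** *Consider a normalized CRM, homogeneous or not, tilted by $e^{-\gamma t}t^{-q}$.*

1. *Its partition is regenerative under some deletion rule if and only if its ranked weights have law $\mathrm{PD}(\alpha,\theta)$ with $\theta\ge0$.*
2. *Its ranked weights are distributed as those of an i.i.d. stick-breaking scheme with proportions in $(0,1]$ if and only if they have law $\mathrm{PD}(0,\theta)$. The proportions are then $\mathrm{Beta}(1,\theta)$.*

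**Remark 3.1.** Statement 2 does not assume that the sticks appear in size-biased order, or in any other prescribed order. For the same reason, statement 1 does not follow from the deletion theorems of [7, 9, 17].

The proof rests on two propositions. Regard $x\mapsto\psi(u(x+b))$, modulo additive constants, as a point of a function space. The first proposition says that these points, for $u,b>0$, form an immersed surface without self-intersections.

**Proposition 3.1.** *Assume (3.1) and that $\rho$ is not gamma.*

1. *The functions $1$, $\psi'(w)$ and $w\psi'(w)$ are linearly independent on every interval.*
2. *If $u,b,u',b'>0$ and $\psi(u(x+b))-\psi(u'(x+b'))$ is constant in $x\ge1$, then $(u,b)=(u',b')$.*

**Proof.** See Appendix A.1. ∎

The second produces tangent vectors to the surface from $\Lambda$. For $\chi\in C_c^\infty(0,\infty)$, extended by zero to the real line, and for $x\ge1$ and $b>0$, define
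$$\chi_x(b)=\int_{(0,1]}\Big[(1-y)^{1-q}\chi\big(b-y(x+b)\big)-\chi(b)\Big]\Lambda(\mathrm dy).\tag{3.2}$$
The first term in the bracket is zero for $y\ge b/(x+b)$, including $y=1$ by convention. The bracket is $O(y)$ as $y\to0$. Hence $\chi_x(b)$ is finite and smooth in $(x,b)$.

**Proposition 3.2.** *Assume (3.1) and that $\rho$ is not gamma. For every $\chi$ and all $u,b>0$, the function $x\mapsto\chi_x(b)$ on $[1,\infty)$ is a linear combination of*
$$1,\qquad \psi'(u(x+b)),\qquad (x+b)\,\psi'(u(x+b)).$$

**Proof.** See Appendix A.2. ∎

The strength of Proposition 3.2 is that $\chi_x(b)$ does not depend on $u$.

### 3.2. General tilting

Lau [18], Section 6, proposes the study of arbitrary tilting functions. The transform behind Theorem 3.1 is then unavailable. When $\rho$ has a power law at the origin, however, the total mass can be recovered from the normalized weights, and a different argument applies.

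**Theorem 3.2.** *Suppose that $\bar\rho$ is regularly varying at $0$ with index $-\alpha$, where $0<\alpha<1$. Let $h$ be as in Definition 2.1, and let $\Lambda\{1\}=0$. Then $\mathrm{PK}(\rho,h)=\mathrm{NTR}(\Lambda)$ if and only if, for some $\theta>0$ and $\beta\ge0$,*
$$\rho(\mathrm ds)\propto s^{-1-\alpha}e^{-\beta s}\mathrm ds,\qquad h(t)\propto t^{-\theta}e^{\beta t}\ \text{ a.e.},\qquad \Lambda\propto\Lambda_{\alpha,\theta}.$$
*The common law is $\mathrm{PD}(\alpha,\theta)$.*

**Proof.** See Appendix A.4. ∎

**Remark 3.2.** No smoothness of $h$ and no density for $\rho$ are assumed. The proof arrives at the Olkin–Baker functional equation, which also underlies Lukacs' characterization of the gamma distribution.

## 4. The generalized gamma, generalized Dirichlet and beta processes

### 4.1. Generalized gamma process

Take $\rho_x(\mathrm ds)=c\,s^{-1-\alpha}e^{-b(x)s}\mathrm ds$ with $0\le\alpha<1$, let $\eta$ be a probability measure, and tilt by $e^{-\gamma t}t^{-q}$. After the exponential factor is absorbed,
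$$\rho(\mathrm ds)=c\,s^{-1-\alpha}\int e^{-(\gamma+b(x))s}\eta(\mathrm dx)\,\mathrm ds .$$
By Theorem 3.1, the weights have an NTR representation in exactly two cases: $\alpha=0$ with $b$ constant $\eta$-a.e., and $\alpha>0$ with $\gamma+b=0$ $\eta$-a.e. This excludes the normalized inverse Gaussian process with $b>0$ and all its polynomial tilts. Theorem 3.2 covers the other tilts of the stable intensity, which are Gibbs-type priors.

### 4.2. Generalized Dirichlet process

Here
$$\rho(\mathrm ds)=\theta\,\frac{1-e^{-cs}}{1-e^{-s}}\,s^{-1}e^{-(1+\gamma)s}\,\mathrm ds .$$
The fraction tends to $c$ at zero and to $1$ at infinity, so $\rho$ is gamma only for $c=1$. For $c\ne1$, no law of the proportions gives an i.i.d. stick-breaking representation, whatever the admissible values of $\gamma$ and $q$.

### 4.3. Beta process and beta sticks

The homogeneous beta process of Hjort [11] has $\Lambda(\mathrm dy)\propto y^{-1}(1-y)^{\theta-1}\mathrm dy$, which is not proportional to any $\Lambda_{\alpha,\theta'}$. The same is true of the $\mathrm{Beta}(a,b)$ distribution with $a\neq1$. The corresponding priors therefore lie outside the polynomially and exponentially tilted class. No choice of intensity makes the augmented Pólya urn of [18] generate them.

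## 5. Conclusion and further research

The polynomially and exponentially tilted class meets the NTR species sampling models exactly in the Poisson–Dirichlet processes with $\theta\ge0$. For a general tilting function our answer is partial: Theorem 3.2 requires a regularly varying intensity with $0<\alpha<1$, and it excludes killing. We also do not treat a measure $\Lambda$ that varies with time, which would include independent sticks that are not identically distributed. Both proofs use stationarity in time.

## Appendix

We repeatedly use that $\psi'$ is positive and analytic on $(0,\infty)$, and that
$$\int_0^1\psi'<\infty,\qquad \lim_{w\to0}w\psi'(w)=0,\qquad\lim_{w\to\infty}\psi'(w)=0.\tag{A.1}$$

### A.1. Proof of Proposition 3.1

A nontrivial linear relation on an interval extends to $(0,\infty)$, where it reads $(a+a'w)\psi'(w)=a''$. By (A.1) this forces $\psi'(w)=\theta/(\beta+w)$ with $\theta,\beta>0$. Then $\rho$ is gamma, which proves statement 1.

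For statement 2, let $\rho_u$ be the image of $\rho$ under $s\mapsto us$. Differentiating in $x$ and inverting the Laplace transform gives
$$e^{-bs}\rho_u(\mathrm ds)=e^{-b's}\rho_{u'}(\mathrm ds).$$
If $u=u'$, then $b=b'$. Suppose instead that $\kappa=u/u'>1$, and choose $\beta$ with $b+\beta/u=b'+\beta/u'$. Then $\rho^*(\mathrm ds)=e^{\beta s}\rho(\mathrm ds)$ is invariant under $s\mapsto\kappa s$. On the logarithmic scale it is periodic, with Fourier coefficients
$$a_v=\frac1{\log\kappa}\int_{[1,\kappa)}s^{\mathrm iv}\rho^*(\mathrm ds),\qquad v\in\frac{2\pi}{\log\kappa}\mathbb Z .$$
We have $a_0>0$. Since $\rho$ is not gamma, $a_v\ne0$ for some $v\neq0$. Fix such a $v$.

For a sequence of weights $p$, put
$$\zeta_v(p)=\lim_{\varepsilon\to0}\frac1{\log(1/\varepsilon)}\sum_{p_i>\varepsilon}p_i^{\mathrm iv},$$
and define $\zeta_0$ in the same way. The jumps $J_i$ in the intervals $[\kappa^{-n-1},\kappa^{-n})$ form independent Poisson processes with bounded total intensities. The strong law of large numbers therefore gives
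$$\zeta_0(J/T)=a_0,\qquad \zeta_v(J/T)=a_vT^{-\mathrm iv}\quad\text{a.s.}\tag{A.2}$$
These identities survive tilting. By (3.1), the NTR weights satisfy $\zeta_0(p)=a_0$ and $|\zeta_v(p)|=|a_v|$ almost surely.

Fix $\tau$. On the event that no killing occurs up to time $\tau$, the sequence $p$ consists of $e^{-S_\tau}p^\tau$ together with the weights born in $[0,\tau]$. Since $\zeta_0(p)=\zeta_0(p^\tau)$, the number of the latter exceeding $\varepsilon$ is $o(\log(1/\varepsilon))$. The event has positive probability and is independent of the points with $y_i<1$. So the same bound holds almost surely, for every $\tau$, for the weights built from those points alone.

If $\Lambda\{1\}>0$, all positive weights are born in a bounded time interval, and $\zeta_0(p)=0$. This is false, so $\Lambda\{1\}=0$. It follows that
$$\zeta_v(p)=e^{-\mathrm ivS_\tau}\zeta_v(p^\tau).$$
The conditional expectation of $\zeta_v(p)$ given the points up to time $\tau$ thus has modulus $|E\zeta_v(p)|$. By martingale convergence, $|E\zeta_v(p)|=|\zeta_v(p)|=|a_v|$, so $\zeta_v(p)$ is almost surely constant. By (A.2), $T$ is then confined to a countable set. But $T$ has no atoms, because $\rho$ is infinite (Sato [27], Theorem 27.4). This contradiction proves statement 2. ∎

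### A.2. Proof of Proposition 3.2

Let $x_0=1$, and let $x_1,x_2,\ldots$ be distinct and dense in $(1,\infty)$. Fix $m$. Take $\pi=(\pi_1,\ldots,\pi_m)$ with positive entries such that $\pi_0=1-\sum_{j\ge1}\pi_j>0$. Give the weights i.i.d. marks $\xi_i$ with law $\sum_{j=0}^m\pi_j\delta_{x_j}$, and let $M=\sum_ip_i\xi_i$. By (3.1), $M$ has the same law under the two constructions.

*Step 1: the NTR equation.* For a smooth function $G$ on $[1,\infty)$, put
$$\mathcal A_xG(r)=\int\big[G((1-y)r+yx)-G(r)\big]\Lambda(\mathrm dy).$$
Let $M_\tau$ be the mean built from the marked points after time $\tau$. This is a continuous-time version of the chain of Feigin and Tweedie [3], read backwards. It is stationary, and
$$M_{\tau_i-}=(1-y_i)M_{\tau_i}+y_i\xi_i .$$
Its increment over any interval is at most $\max_{j\le m}x_j$ times the sum of the $y_i$ in that interval. So it is a pure jump process of locally finite variation.

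Write $G(M_0)-G(M_1)$ as a sum over the jumps. Since $M_\tau$ depends only on the points after $\tau$, Mecke's formula gives
$$\sum_{j=0}^m\pi_j\,E\big[\mathcal A_{x_j}G(M)\big]=0.\tag{A.3}$$

Let $g(r)=r^{-q}/q$ if $q>0$ and $g(r)=-\log r$ if $q=0$. Take $G(r)=\int\chi(b)g(r+b)\,\mathrm db$. The substitution $b\mapsto(b+yx)/(1-y)$ shows that
$$(\mathcal A_xG)'(r)=\int\chi_x(b)\,g'(r+b)\,\mathrm db .$$

To justify the exchange of integrals, consider the bracket in (3.2). For $y\le1/2$ it is $O(y)$ and supported in a fixed compact set of values $b>0$. For $y>1/2$, the integral of its absolute value against $b^{-q}\mathrm db$ is at most $2\int|\chi(b)|b^{-q}\mathrm db$. In particular $\int|\chi_x(b)|b^{-q}\mathrm db<\infty$. Also, $\chi_x$ vanishes near $b=0$.

Thus, with constants $c_x=\mathcal A_xG(1)$,
$$\mathcal A_xG(r)=c_x-\int\chi_x(b)\big[g(1+b)-g(r+b)\big]\mathrm db.\tag{A.4}$$

*Step 2: the tilted transform.* Put
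$$z_j(u,b)=\psi(u(x_j+b))-\psi(u(1+b))>0,\qquad z=(z_1,\ldots,z_m),$$
$$\omega(\mathrm du,\mathrm db)=u^{q-1}e^{-\psi(u(1+b))}\mathrm du\,\mathrm db .$$
We use the calculation behind the Markov–Krein identities [1, 12, 29]. By the gamma integral, or by Frullani's integral when $q=0$,
$$T^{-q}\big[g(1+b)-g(M+b)\big]=\frac1{\Gamma(q+1)}\int_0^\infty u^{q-1}\big(e^{-uT(1+b)}-e^{-uT(M+b)}\big)\mathrm du .$$
Here $T(M+b)=\sum_iJ_i(\xi_i+b)$. Taking $E_0$ gives, under the tilted law,
$$E\big[g(1+b)-g(M+b)\big]=C\int_0^\infty u^{q-1}e^{-\psi(u(1+b))}\big(1-e^{-\pi\cdot z}\big)\mathrm du,\tag{A.5}$$
where $C^{-1}=\Gamma(q+1)E_0T^{-q}$. The left side is at most a constant times $b^{-q-1}$. Hence
$$\int\min(1,|z|)\,|\chi_{x_j}(b)|\,\mathrm d\omega<\infty\quad\text{for every }j.\tag{A.6}$$

Let $d_j(b)=\chi_{x_j}(b)-\chi_{x_0}(b)$ and $d=(d_1,\ldots,d_m)$. Combining (A.3)–(A.5),
$$C\int(\chi_{x_0}+\pi\cdot d)\big(1-e^{-\pi\cdot z}\big)\mathrm d\omega=\sum_{j=0}^m\pi_jc_{x_j}.$$
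The right side is affine in $\pi$. Differentiate twice in $\pi_1$, which (A.6) permits. The result is
$$\int\big[\chi_{x_0}\Phi(z)-d\cdot\nabla\Phi(z)\big]\mathrm d\omega=0\tag{A.7}$$
for $\Phi(z)=z_1^2e^{-\pi\cdot z}$.

Now evaluate the left side of (A.7) at $\Phi=z_1^2\Theta$ and view it as a functional of $\Theta$. By (A.6), it is a finite sum of measures and first derivatives of measures on $[0,\infty)^m$, all of polynomial growth. Its Laplace transform vanishes for $\pi$ in an open set, so it is the zero distribution. Therefore (A.7) holds for every $m$ and every $\Phi\in C_c^\infty((0,\infty)^m)$.

*Step 3: tangency.* We claim that, at every $(u,b)$, the three infinite sequences $(\partial_uz_j)$, $(\partial_bz_j)$ and $(d_j)$ are linearly dependent.

If not, some $3\times3$ minor is nonzero at some point. After relabelling, it involves $j=1,2,3$. Near this point $(z_1,z_2,z_3)$ parametrizes a surface to which $(d_1,d_2,d_3)$ is transversal. So there are a neighbourhood $V$ of the point and a function $N\in C_c^\infty((0,\infty)^3)$ such that
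$$N(z_1,z_2,z_3)=0\quad\text{and}\quad d\cdot\nabla N(z_1,z_2,z_3)\ne0\qquad\text{on }V.\tag{A.8}$$

Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi'(0)=1$. For $m\ge3$ and $\Theta\in C_c^\infty((0,\infty)^m)$, apply (A.7) to $\Phi=\varepsilon\varphi(N/\varepsilon)\Theta$. Letting $\varepsilon\to0$, dominated convergence gives
$$\int\Theta(z)\,\mathbf 1\{N(z)=0\}\;d\cdot\nabla N(z)\,\mathrm d\omega=0 .$$
By (A.6), $\mathbf 1\{N(z)=0\}\,d\cdot\nabla N(z)\,\omega$ is a finite signed measure in $(u,b)$. We have shown that its image under $(z_1,\ldots,z_m)$ is zero for every $m$.

By Proposition 3.1, statement 2, the continuous map $(u,b)\mapsto(z_j)_{j\ge1}$ is injective. It therefore generates the Borel $\sigma$-field of $(0,\infty)^2$, and the signed measure itself is zero. This contradicts (A.8), since $\omega$ has a positive density. The claim follows.

By Proposition 3.1, statement 1, the sequences $(\partial_uz_j)$ and $(\partial_bz_j)$ are linearly independent. So $(d_j)$ is a linear combination of them. Since the $x_j$ are dense, this is the assertion. ∎

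### A.3. Proof of Theorem 3.1

By facts 1 and 2, it is enough to show that (3.1) forces $\rho$ to be gamma or stable. Suppose that it is neither. Define spaces of analytic functions of $w>0$ by
$$V_u=\operatorname{span}\{1,\ \psi'(uw),\ w\psi'(uw)\},\qquad W=\bigcap_{u>0}V_u .$$
The space $W$ contains the constants and is invariant under dilations of $w$. By Proposition 3.2 and analyticity, for every $\chi$ and $b$,
$$w\mapsto\chi_{w-b}(b),\quad w\ge b+1,\quad\text{is the restriction of an element of }W.\tag{A.9}$$

*Step 1: $\dim W\le2$.* Otherwise $W=V_1$. Elements of a finite-dimensional dilation-invariant space are finite linear combinations of functions $w^\lambda(\log w)^k$ with $\lambda\in\mathbb C$. By (A.1), every exponent occurring in $\psi'$ has real part in $(-1,0)$. Those occurring in $w\psi'$ then have real part in $(0,1)$.

The dilates of $1$, of $\psi'$ and of $w\psi'$ therefore span three linearly independent subspaces of $W$. Each has dimension one. Thus $\psi'$ is a multiple of a power and $\rho$ is stable, contrary to assumption.

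*Step 2: identification of $\Lambda$.* The derivatives of elements of $W$ form a dilation-invariant space of dimension at most one. So they are multiples of $w^{\alpha-1}$ for some real $\alpha$. Let
$$\Lambda_1(\mathrm dy)=y(1-y)^{1-q}\Lambda(\mathrm dy)\quad\text{on }(0,1).$$
This measure is nonzero, since otherwise the NTR model would have a single atom.

Given $\varphi\in C_c^\infty(0,b)$, choose $\chi$ with $\chi'(b-r)=\varphi(r)$ for $r\ge0$. Differentiating (3.2) in $x$ and using (A.9),
$$\int\varphi(yw)\,\Lambda_1(\mathrm dy)=c_\varphi w^{\alpha-1},\qquad w>b+1 .$$
Every $\phi\in C_c^\infty(0,1)$ has the form $\varphi(\,\cdot\,w)$ with $w=b+2$ and $b$ large. Hence some $c_\varphi$ is nonzero, and $\dim W=2$. Differentiating once more gives
$$\int\big[y\phi'(y)+(1-\alpha)\phi(y)\big]\Lambda_1(\mathrm dy)=0 .$$
It follows that $\Lambda_1(\mathrm dy)=cy^{-\alpha}\mathrm dy$ with $c>0$, that is,
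$$\Lambda(\mathrm dy)=c\,y^{-1-\alpha}(1-y)^{q-1}\mathrm dy\quad\text{on }(0,1).\tag{A.10}$$
Since $\int y\,\Lambda(\mathrm dy)<\infty$, we have $\alpha<1$ and $q>0$.

*Step 3: moments of $\rho$ and $T$.* Let $\ell(w)=w^\alpha/\alpha$, or $\ell(w)=\log w$ if $\alpha=0$. Since $\ell\in W\subset V_1$,
$$(a+a'w)\,\psi'(w)=\ell(w)+a''\tag{A.11}$$
for some constants with $(a,a')\neq(0,0)$. If $a=0$ or $a'=0$, then (A.1) forces $\alpha\ne0$ and $a''=0$, and $\rho$ is stable. So $aa'\ne0$. Integrability of $\psi'$ at zero now gives $\alpha>-1$.

Write $\alpha^\pm=\max(\pm\alpha,0)$. Up to logarithmic factors, (A.11) shows that $\psi'$ is $O(w^{-\alpha^-})$ at zero and $O(w^{\alpha^+-1})$ at infinity. For $r$ in the nonempty interval $(\alpha^+,1-\alpha^-)$ we therefore have
$$\int s^r\rho(\mathrm ds)=\frac1{\Gamma(1-r)}\int_0^\infty w^{-r}\psi'(w)\,\mathrm dw<\infty .$$

We can choose such an $r$ with $E_0T^{-q-r}<\infty$. Recall that $\Gamma(k)E_0T^{-k}=\int w^{k-1}e^{-\psi(w)}\mathrm dw$ for $k>0$. If $\alpha\ge0$, then $w\psi'(w)\to\infty$ and all negative moments of $T$ are finite. If $\alpha<0$, then $\psi(w)=\theta\log w+O(1)$ at infinity, with $\theta=a''/a'$. In that case $E_0T^{-q}<\infty$ and $q>0$ imply $\theta>q$, and any sufficiently small $r>0$ will do.

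*Step 4: the largest weight.* Let $p_{\max}$ be the largest weight. Under the tilted law, Mecke's formula gives
$$E\big[(1-p_{\max})^{-q-r};\,p_{\max}>\tfrac12\big]=\frac{1}{E_0T^{-q}}\int E_0\big[(s+T)^rT^{-q-r};\,T<s\big]\rho(\mathrm ds).$$
This is finite by Step 3, since $(s+T)^r\le(2s)^r$ when $T<s$. Hence
$$P(p_{\max}>1-\varepsilon)=O(\varepsilon^{q+r}).\tag{A.12}$$

Now use the NTR construction. Choose $\alpha^+<r''<r'<r$ and consider the time interval $[0,\varepsilon^{r'}]$. Let $Y$ be the sum of the $y_i\le1/2$ in this interval. By (A.10),
$$E\min(1,Y/\varepsilon)\le\varepsilon^{r'-r''}\int y^{r''}\Lambda(\mathrm dy)\longrightarrow0 .$$
Thus $Y\le\varepsilon/2$ with probability tending to one.

Independently, with probability at least a positive constant times $\varepsilon^{q+r'}$, the interval contains exactly one point with $y_i>1/2$, and this point has $y_i>1-\varepsilon/2$. When both events occur, its weight is at least $(1-\varepsilon/2)^2>1-\varepsilon$. As $r'<r$, this contradicts (A.12). ∎

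### A.4. Proof of Theorem 3.2

If $\rho$ and $h$ have the stated form, the exponential factors cancel and facts 1 and 2 apply. For the converse, assume that the laws agree and normalize so that $E_0h(T)=1$.

Regular variation implies Orey's condition. So under $E_0$ the total mass has a density $f\in C^\infty(\mathbb R)$ ([27], Proposition 28.3). Mecke's formula gives
$$tf(t)=\int f(t-x)\,x\rho(\mathrm dx).\tag{A.13}$$
This density is positive on $(0,\infty)$. Indeed, by (A.13) a zero at $t>0$ produces zeros at $t-nx$ for all $n\ge1$ and $x\in\operatorname{supp}\rho$. These are dense in $(0,t)$, whereas $T<t$ has positive probability. It follows that $h$ is locally integrable on $(0,\infty)$.

*Step 1: recovering the total mass.* By the Poisson strong law and regular variation,
$$D(p)=\lim_{\varepsilon\to0}\frac{\#\{i:p_i>\varepsilon\}}{\bar\rho(\varepsilon)}$$
equals $T^{-\alpha}$ almost surely under the tilted law. Hence $D(p)$ exists in $(0,\infty)$ for the NTR weights, and $D(p)^{-1/\alpha}p$ is distributed as the tilted jumps $J$.

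We identify $D(p)$ with an exponential functional, as in Gnedin *et al.* [10], where regular variation of $\bar\Lambda$ is assumed. The weights born in $[0,\tau]$ contribute
$$A_\tau=D(p)-e^{-\alpha S_\tau}D(p^\tau)$$
to the limit. Let $n_\tau(\varepsilon)=\#\{i:\tau_i\le\tau,\ y_i>\varepsilon\}$. The number of these weights exceeding $\varepsilon$ lies between $n_\tau(\varepsilon e^{S_\tau})$ and $n_\tau(\varepsilon)$. Moreover, $n_\tau(\varepsilon)$ is bounded if $\Lambda$ is finite and is asymptotic to $\tau\bar\Lambda(\varepsilon)$ otherwise. Therefore
$$\tau e^{-\alpha S_\tau}\limsup_{\varepsilon\to0}\frac{\bar\Lambda(\varepsilon)}{\bar\rho(\varepsilon)}\le A_\tau\le\tau\liminf_{\varepsilon\to0}\frac{\bar\Lambda(\varepsilon)}{\bar\rho(\varepsilon)} .$$

Dividing by $\tau$ and letting $\tau\downarrow0$ shows that $\bar\Lambda/\bar\rho$ has a finite limit $c$. The same bounds on successive short intervals give $A_\tau=c\int_0^\tau e^{-\alpha S_r}\mathrm dr$. As $\tau\to\infty$, $e^{-\alpha S_\tau}D(p^\tau)\to0$ in probability. Hence $c>0$ and
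$$D(p)=c\int_0^\infty e^{-\alpha S_r}\mathrm dr .$$

*Step 2: a stationarity equation.* Put
$$R_\tau=\Big(c\int_\tau^\infty e^{-\alpha S_r}\mathrm dr\Big)^{-1/\alpha},\qquad J^\tau=(R_\tau p_i:\tau_i>\tau),\qquad T_\tau=R_\tau e^{-S_\tau}.$$
By Step 1, each $J^\tau$ has the tilted law, and its total mass is $T_\tau$. Its atoms grow at the common relative rate $R_\tau'/R_\tau=c_1T_\tau^\alpha$, where $c_1=c/\alpha$. At time $\tau_i$ it loses an atom of size $T_{\tau_i}y_i/(1-y_i)$.

We use two kinds of test functions. The first is $F(J)=k(T)$ with $k'\in C_c^\infty(0,\infty)$. The second is
$$F(J)=k(T)\sum_{i_1,\ldots,i_n\text{ distinct}}\frac{g_1(J_{i_1})\cdots g_n(J_{i_n})}{f(T-J_{i_1}-\cdots-J_{i_n})}.\tag{A.14}$$
Here $k\in C_c^\infty(L,\infty)$ for some $L>0$, the $g_j$ belong to $C_c^\infty(0,\infty)$, and the sum of their supports lies in $(0,L)$.

In both cases $F$ is a smooth function of $T$ and of boundedly many atoms. Its partial derivatives $\partial_iF=\partial F/\partial J_i$ are bounded and vanish for large $T$. Apply the chain rule to $F(J^1)-F(J^0)$ and take expectations as in (A.3). Writing $J\cup x$ for $J$ with an added atom $x$, we obtain, under the tilted law,
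$$c_1E\Big[T^\alpha\sum_iJ_i\,\partial_iF(J)\Big]=E\int_0^\infty\bar\Lambda\Big(\frac x{T+x}\Big)\,\partial_xF(J\cup x)\,\mathrm dx .\tag{A.15}$$

On $\Delta=\{(t,x):0\le x<t\}$ define the locally finite measures
$$\sigma_1=h(t-x)\,\bar\Lambda(x/t)\,\mathrm dx\,\mathrm dt,\qquad \sigma_2=c_1t^\alpha h(t)\,x\rho(\mathrm dx)\,\mathrm dt,$$
and let $\sigma=\sigma_1-\sigma_2$. Our aim is to show that $\sigma=0$. For $\Gamma\in C_c^1(\Delta)$, not necessarily vanishing at $x=0$, put
$$e(\Gamma)=\int(\partial_t+\partial_x)\Gamma\,\mathrm d\sigma .$$

Apply Mecke's formula to the left side of (A.15). The test functions of the first kind show that
$$f(t-x)\,\sigma_1\ \text{ and }\ f(t-x)\,\sigma_2\ \text{ have the same marginal in }t.\tag{A.16}$$

For those of the second kind, (A.15) becomes $e(\Gamma_F)=0$, where
$$\Gamma_F(t,x)=f(t-x)\,E_0[F(J\cup x)\mid T=t-x].$$
The added atom is either one of the $n$ selected atoms in (A.14) or not. The multivariate Mecke formula accordingly gives the smooth version
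$$\Gamma_F=k(t)\sum_jg_j(x)\prod_{i\ne j}\int g_i\,\mathrm d\rho+\int\Gamma_{k,x_1+\cdots+x_n}\prod_ig_i(x_i)\rho(\mathrm dx_i),\tag{A.17}$$
where
$$\Gamma_{k,a}(t,x)=k(t)\,\frac{f(t-a-x)}{f(t-a)} .$$

*Step 3: a Cauchy equation.* The function $c_k(a)=e(\Gamma_{k,a})$ is continuous on $(0,L)$. For $n=1$, (A.17) gives
$$e\big(k(t)g(x)\big)=-\int c_k\,g\,\mathrm d\rho .$$
Substituting this into the equation for general $n$ yields
$$c_k(x_1+\cdots+x_n)=c_k(x_1)+\cdots+c_k(x_n)$$
for positive $x_i\in\operatorname{supp}\rho$ with sum less than $L$. Taking all $x_i$ equal and arbitrarily small shows that $c_k(a)=a\lambda(k)$.

The linear functional $\lambda$ is continuous in the $C^1$ norm on each compact subset of $(0,\infty)$. So it extends to $C_c^1(0,\infty)$, and the identity $c_k(a)=a\lambda(k)$ extends with it. We now have
$$e(\Gamma)=-\lambda\Big(\int\Gamma(\cdot,x)\,x\rho(\mathrm dx)\Big)\tag{A.18}$$
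for the products $\Gamma=k(t)g(x)$ above.

By a partition of unity and $C^1$ approximation, (A.18) holds for all $\Gamma\in C_c^1(\Delta)$ supported in $\{x>0\}$. It extends to all $\Gamma$ with $\Gamma(\cdot,0)=0$. To see this, cut off near $x=0$: the derivatives remain bounded, and neither $\sigma$ nor $x\rho(\mathrm dx)$ charges $x=0$.

For a general $\Gamma$, put $k=\Gamma(\cdot,0)$ and apply (A.18) to $\Gamma-\Gamma_{k,a}$ with $a$ small. By (A.13), $\int\Gamma_{k,a}(t,x)\,x\rho(\mathrm dx)=(t-a)k(t)$. The terms in $a$ cancel, leaving
$$e(\Gamma)=\lambda\Big(t\mapsto t\,\Gamma(t,0)-\int\Gamma(t,x)\,x\rho(\mathrm dx)\Big).\tag{A.19}$$

*Step 4: $\sigma=0$.* Let $\varphi$ be smooth with support in $[\delta,1/\delta]^2$, and put $B(s,x)=\int_0^x\varphi(s,x')\,\mathrm dx'$. Consider the size-biased deletion chain of Perman *et al.* [22]. It moves from $t$ to $t-x$ with probability $f(t-x)\,x\rho(\mathrm dx)/(tf(t))$. Denote its states by $Z_0=t,Z_1,\ldots$, and set
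$$K(t)=E_t\sum_{j\ge1}B(Z_j,Z_{j-1}-Z_j).$$
A nonzero term requires $Z_j\in[\delta,1/\delta]$ and a step of at least $\delta$. So $K$ is bounded and vanishes for $t\le\delta$. Conditioning on the first step gives
$$tf(t)K(t)=\int f(t-x)\big[K(t-x)+B(t-x,x)\big]\,x\rho(\mathrm dx).\tag{A.20}$$

The function $fK$ is of class $C^1$. Indeed, (A.20) is a Volterra equation for $fK$ with a smooth forcing term. Consider functions on a bounded interval that vanish for $t\le\delta$. On these, the operator $Y\mapsto t^{-1}\int Y(t-x)\,x\rho(\mathrm dx)$ has norm at most $C_\delta\psi'(v)$, both in the supremum norm and in the $C^1$ norm with weight $e^{-vt}$. For large $v$ it is a contraction in both, so the unique bounded solution is $C^1$.

Let $\zeta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Take
$$\Gamma(t,x)=\zeta(t/R)\,f(t-x)\big[K(t-x)+B(t-x,x)\big].$$
By (A.19) and (A.20), $e(\Gamma)=0$. For large $R$, this and (A.16) give
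$$\Big|\int f(t-x)\varphi(t-x,x)\,\mathrm d\sigma\Big|\le\frac CR\int_{R\le t\le2R}f(t-x)\,\mathrm d\sigma_1=C\,E\Big[\frac1R\int_R^{2R}\mathbf 1\{t>T\}\,\bar\Lambda(1-T/t)\,\mathrm dt\Big],$$
with $C$ independent of $R$.

For fixed $T$, the expression in square brackets tends to $\Lambda\{1\}=0$ as $R\to\infty$. It is bounded by $\bar\Lambda(1/2)+4\int_0^1\bar\Lambda$, as the substitution $y=1-T/t$ on $\{y\le1/2\}$ shows. By dominated convergence the left side is zero. Since $\varphi$ is arbitrary and $f>0$, we conclude that $\sigma=0$.

*Step 5: the Olkin–Baker equation.* As $h>0$, the equality $\sigma_1=\sigma_2$ shows that $x\rho(\mathrm dx)$ has a density $a(x)$, and that
$$h(s)\,\bar\Lambda\Big(\frac x{s+x}\Big)=c_1(s+x)^\alpha h(s+x)\,a(x)\quad\text{for a.e. }(s,x)\in(0,\infty)^2.\tag{A.21}$$
Since $\bar\Lambda>0$ near zero, taking $s$ large gives $a>0$ a.e. In turn, $\bar\Lambda>0$ on $(0,1)$. We may therefore take logarithms.

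We use the following result (Mészáros [21]; Ger *et al.* [5]). If measurable real functions satisfy
$$f_1(s)+f_2(x)=f_3(s+x)+f_4(x/s)$$
almost everywhere on $(0,\infty)^2$, then $f_i(s)=\beta s+\beta_i\log s+\text{const}$ a.e. for $i=1,2$, with a common $\beta$.

Apply it with $f_1=\log h$ and $f_2=-\log a$. We obtain
$$h(s)\propto s^{-\theta}e^{\beta s},\qquad a(x)\propto x^{-\beta_2}e^{-\beta x}$$
for some real $\theta$. The assumption on $\bar\rho$ gives $\beta_2=\alpha$, and finiteness of $\bar\rho(1)$ gives $\beta\ge0$. Substitution in (A.21) yields $\bar\Lambda(y)\propto y^{-\alpha}(1-y)^\theta$. Finally, $\Lambda\{1\}=0$ gives $\theta>0$. ∎
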